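# CoreBag: Complete Certificates against Data Poisoning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

BagFlip protects an arbitrary learner from trigger-less and backdoor attacks by voting over noisy bags of training examples. Its certificate reads only the class probabilities on clean data, so it describes the worst learner consistent with them. We present CoreBag, which certifies the learner actually in use. For the same smoothed classifier, with black-box access, CoreBag computes the vote under the *best possible attack* up to any additive error $\delta$. It also returns an attack within $\delta$ of its bound.

Let $\kappa\ge1$ bound the expected number of poisoned examples in a bag. For fixed noise, perturbation size, $\kappa$ and $\delta$, CoreBag runs in polynomial time, although there can be exponentially many attacks. When bags are a small fraction of the dataset, its time depends on $\kappa$ as $2^{O(\kappa^2)}$, and its number of trained models as $2^{O(\kappa)}$. Both exponents are optimal, the first under randomized Gap-ETH and the second unconditionally. The certified radius can exceed that of every class-probability certificate by an unbounded factor.

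## 1 Introduction

An attacker who edits a few training examples can change what a model predicts. The edits may act alone (a *trigger-less* attack) or together with an edit to the test input (a *backdoor* attack). BagFlip [1] counters both. It trains on bags of $k$ noisy examples drawn from a dataset of size $n$ and takes a vote. Its main theorem turns the winning probability $p^*$ into a lower bound on the vote after any $r$ examples are poisoned.

Suppose that a malware detector flags a file with $p^*=0.9$ and BagFlip declines to certify the result. The operator learns that *some* learner with $p^*=0.9$ can be attacked. The operator does not learn whether this detector can be.

We would like a certifier with three properties. (1) It is **complete**: when it declines, it produces an attack that brings the vote close to a tie, or past it. (2) It is **model-agnostic**. (3) It runs in **polynomial time**. BagFlip has the last two properties, and testing every attack has the first two. Obtaining all three requires globally minimizing an unknown nonconvex polynomial of degree $k$ over exponentially many attacks.

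CoreBag obtains all three whenever $kr/n$ is bounded, for any fixed noise level and per-example perturbation size (Section 4). It trains groups of models whose bags share a random sub-bag, called a *core*. Each core supplies a linear function on attacks, and we run an online learner on every short sequence of these functions. We prove that one sequence leads to a globally near-optimal attack, with a length that does not grow with the dataset, the bag or the dimension (Section 5). Section 6 gives matching lower bounds, and Section 7 compares the certified radii.

## 2 Related Work

We group earlier approaches by the property they lack.

Some are model-agnostic and efficient, but incomplete. Bagging [2], RAB [3] and BagFlip [1] apply the Neyman–Pearson lemma. Saxena et al. [4] and Rose and Oprea [5] handle many more mechanisms and threat models, through privacy profiles and $f$-divergences. These certificates see the learner only through its class probabilities, and [5] suggests using properties of the learner as future work. For Gaussian smoothing at test time, Mohapatra et al. [6] and Levine et al. [7] also use the gradient at the clean input. The former show that all derivatives together determine the exact robust region, but give no polynomial-time procedure for finding it.

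Other approaches are exact but need access to the model. Lee et al. [8] treat smoothed decision trees at test time. Sosnin et al. [9] encode training as a mixed-integer program. Mohgaonkar et al. [10] use the structure of the base models to certify label poisoning.

Our search is closest to exhaustive sampling for dense constraint satisfaction [11] and its analysis by hybrid solutions [12]. Those schemes treat polynomials of fixed degree, whereas our degree is unbounded. We also draw on the idea of low-complexity gradients [13], on online-to-nonconvex conversion for stationary points [14], and on the standard analysis of follow-the-regularized-leader [15]. Cores adapt the blanket decomposition of [16], and our gradient estimator is a discrete analogue of that in [6].

## 3 Problem Definition

We work in the setting of [1]. The dataset is $D=(z_1,\dots,z_n)$, where $z_i=(\mathbf x_i,y_i)$ and $\mathbf x_i\in\{0,\dots,K\}^d$, with $n,d\ge2$. The learner $A$, which may be randomized, maps a training set and a test input to a label.

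**Threat models.** The attacker replaces at most $r$ examples $z_i$ by elements of $\pi(z_i)$, where $1\le r\le n$. The perturbation $\pi$ changes up to $s$ features ($\mathrm F_s$), up to $s$ of the features and the label ($\mathrm{FL}_s$), or only the label ($\mathrm L$, with $s=1$). A backdoor attacker also changes up to $s$ features of the test input $\mathbf x$.

**Smoothing distribution.** BagFlip draws $k$ indices uniformly with replacement and makes an independent noisy copy of each drawn example. Independently, each coordinate that $\pi$ may touch keeps its value with probability $\rho$ and takes each of its $K$ other values with probability $\gamma=(1-\rho)/K$. We assume $0<\gamma<\rho$. Against backdoors, the test input is noised too.

Write $\nu_z$ for the law of the noisy copy of $z$. For every $\tilde z\in\pi(z)$,

$$\Lambda^{-1}\nu_z\le\nu_{\tilde z}\le\Lambda\nu_z,\qquad \Lambda\triangleq\max\{2,(\rho/\gamma)^s\}. \tag{1}$$

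**The quantity to certify.** Fix a label $y^*$, normally the clean prediction. A *target* is a pair $(\tilde{\mathbf x},y')$ of a permitted test input and a label $y'\ne y^*$. Let $p_y(\tilde D,\tilde{\mathbf x})$ be the probability that $A$ outputs $y$ on a smoothed copy of $(\tilde D,\tilde{\mathbf x})$. Define

$$\mathrm{val}(\tilde D,\tilde{\mathbf x},y')\triangleq\frac{1+p_{y^*}(\tilde D,\tilde{\mathbf x})-p_{y'}(\tilde D,\tilde{\mathbf x})}2,\qquad \mathrm{opt}\triangleq\min\mathrm{val},$$

where the minimum is over all permitted $\tilde D$ and all targets. The label $y^*$ strictly wins under every attack exactly when $\mathrm{opt}>1/2$. With two labels, $\mathrm{val}=p_{y^*}$, and Theorem 5.1 of [1] computes a bound $\mathrm{lb}\le\mathrm{opt}$ from $p^*=p_{y^*}(D,\mathbf x)$. Our goal is to approximate $\mathrm{opt}$ itself.

Throughout, $s$, $K$, the number of labels and the rational number $\rho$ are constants. A call to $A$ counts as one step, and

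$$\kappa\triangleq\max\{1,kr/n\}.$$

**Example 3.1.** The MNIST experiments of [1] use $n=60{,}000$ and $k=100$. Poisoning 1% of the data gives $r=600$ and more than $10^{1200}$ attacks, but $\kappa=1$.

## 4 CoreBag: Complete Certification

**Theorem 4.1 (Main theorem).** *Let $\delta,\alpha\in(0,1/2]$. For every learner, dataset and threat model above, CoreBag returns a number $\mathrm{lb}^\star$, a permitted dataset $\tilde D$ and a target $(\tilde{\mathbf x},y')$ such that, with probability at least $1-\alpha$:*

- ***Soundness:*** $\mathrm{lb}^\star\le\mathrm{opt}$.
- ***$\delta$-Completeness:*** $\mathrm{opt}\le\mathrm{val}(\tilde D,\tilde{\mathbf x},y')\le\mathrm{lb}^\star+\delta$.

*It trains $2^{O(\kappa)}\delta^{-O(1)}\,r\log^2(nd)\log(1/\alpha)$ models and runs in time*

$$2^{(\kappa/\delta)^{O(1)}}\cdot\mathrm{poly}(n,d,\log(1/\alpha)).$$

*If $k/n\le\delta/(24\kappa)$, the first factor improves to $2^{O(\kappa(\kappa+\log(1/\delta))/\delta^2)}$.*

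**Certified radius.** Let $r_\delta$ be the largest $r$ with $\mathrm{opt}>1/2+\delta$, so $r_0$ is the true radius. Run a binary search below any cap $\bar r$ with the test $\mathrm{lb}^\star>1/2$, dividing $\alpha$ among the tests. The result lies between $\min\{r_\delta,\bar r\}$ and $r_0$. Reporting the larger of this radius and BagFlip's, with the failure probabilities added, is never worse than BagFlip.

The smoothed classifier is unchanged, and so is its normal accuracy. The trained models do not depend on the test input, so a union bound lets them serve a whole test set.

## 5 A Polynomial-Time Approach to Computing the Certificate

All proofs are in the appendix. The algorithm treats each of the $d^{O(1)}$ targets separately, so we fix one here.

### 5.1 Fractional Attacks

We record a slot of the bag as a pair $(i,z')$ of an index and a noisy example. On clean data its law is $P(i,z')=\nu_{z_i}(z')/n$. For a bag $o=(o_1,\dots,o_k)$, train $A$ and evaluate it on a smoothed copy of $\tilde{\mathbf x}$. Let $\hat f(o)$ be $1$ if the answer is $y^*$, $0$ if it is $y'$, and $1/2$ otherwise. Let $f(o)=\mathbb E[\hat f(o)\mid o]$.

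An *edit* is a pair $e=(i,\tilde z)$ with $\tilde z\in\pi(z_i)\setminus\{z_i\}$. The set $\mathcal E$ of edits has size at most $nd^{O(1)}$. On the support of $P$, put

$$\phi_e(i',z')=\mathbf 1[i'=i]\left(\frac{\nu_{\tilde z}(z')}{\nu_{z_i}(z')}-1\right).$$

For $a\in\mathbb R^{\mathcal E}$, let $u_a=\sum_ea_e\phi_e$, which has mean zero under $P$. Define a seminorm by $\|a\|^2=k\,\mathbb E_Pu_a^2$. We write $|a|_1$ and $|a|_2$ for the usual norms. The *fractional attacks* form the polytope

$$W=\Big\{w\ge0:\ \sum_{e\text{ on example }i}w_e\le1\text{ for all }i,\quad \sum_ew_e\le r\Big\}.$$

Its integral points are the permitted datasets, and we call them *attacks*. There are at most $H\triangleq(|\mathcal E|+1)^r$ of them. For $w\in W$, set

$$P_w=(1+u_w)P,\qquad F(w)=\mathbb E_{o\sim P_w^{\otimes k}}f(o).$$

For an attack $w$, $P_w$ is the law of a slot after poisoning, so $F(w)$ is the value of the attack. Write $DF(v)[a]$ for the derivative of $F$ at $v$ in direction $a$, and set $\sigma^2\triangleq\Lambda\kappa$.

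**Lemma 5.1 (Geometry).** *Every $w\in W$ satisfies $\Lambda^{-1}\le1+u_w\le\Lambda$ and $\|w\|\le\sigma$. If $v,v+a\in W$, then*

$$|F(v+a)-F(v)-DF(v)[a]|\le\min\Big\{\frac\Lambda2\|a\|^2,\ \frac{k^2}{n^2}|a|_1^2\Big\}.$$

Randomized pipage rounding [17, 18] turns fractional attacks into real ones.

**Lemma 5.2 (Rounding).** *Given $w\in W$, we can sample in polynomial time an attack $\hat w$ with $\mathbb E\hat w=w$ and $\mathbb EF(\hat w)\le F(w)+2\kappa k/n$. In particular, $W$ is the convex hull of the attacks.*

### 5.2 Gradients from Cores

A *core* $c=(c_1,\dots,c_k)$ has independent slots. Each is blank ($\bot$) with probability $1/\Lambda$ and is otherwise drawn from $P$. A *completion* $o$ of $c$ fills the blanks with independent draws from $P$. A completed random core is thus an ordinary BagFlip bag. Define the linear function

$$g_c(a)=\Lambda\,\mathbb E\Big[\big(f(o)-\tfrac12\big)\sum_{j:\,c_j=\bot}u_a(o_j)\ \Big|\ c\Big]. \tag{2}$$

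Let $\hat g_c$ be its empirical version, computed from $N$ independent completions with $\hat f$ in place of $f$.

Cores are drawn from clean data, yet they can stand in for the gradient at any poisoned dataset. In the next two lemmas, $\epsilon\in(0,1/2]$ is arbitrary and $T=\lceil\Lambda^2\sigma^2/\epsilon^2\rceil$.

**Lemma 5.3 (Cores witness gradients).** *For all $c$ and $a$, $|g_c(a)|\le\frac\Lambda2\|a\|$. For every $v\in W$ and every $a$ with $\|a\|\le2\sigma$,*

$$\Pr_c\big[g_c(a)\ge DF(v)[a]-\epsilon\big]\ge\frac{e^{-2\sigma^2}}{9T}.$$

**Lemma 5.4 (Estimation).** *For every core $c$, with probability at least $1-2He^{-N/(4T)}$, we have $|\hat g_c(w)-g_c(w)|\le\epsilon$ for all $w\in W$.*

### 5.3 Searching for the Best Attack

Set $\epsilon=\delta/12$, let $T$ be as above, and put $\beta=\Lambda^2/(4\epsilon)$. When $k/n\le\delta/(24\kappa)$, the search has three steps.

1. Draw $T$ independent pools, each of $M=\lceil9Te^{2\sigma^2}\ln(4T)\rceil$ cores. Train on $N=\lceil4T\ln(8HT)\rceil$ completions of every core.
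2. Consider each of the $M^T$ ways to choose one core per pool, and let $\hat g_t$ be the estimate for the core chosen from pool $t$. For $t=1,\dots,T$, use a deterministic solver to compute
$$w_t\in\arg\min_{w\in W}\ \beta\|w\|^2+\sum_{\tau<t}\hat g_\tau(w). \tag{3}$$
3. Round $\bar w=\frac1T\sum_tw_t$ by Lemma 5.2 and add the result to a list.

**Theorem 5.5 (Correctness of the search).** *Suppose $k/n\le\delta/(24\kappa)$ and the fixed target attains $\mathrm{opt}$. With probability at least $1/4$, the list contains an attack of value at most $\mathrm{opt}+10\epsilon$.*

The proof starts from an optimal attack and replaces a $1/T$ share of it by $w_t$ in round $t$. The algorithm does not know the gradient at this hybrid. However, some core in pool $t$ bounds it in the one direction that matters, and the algorithm tries every core. The total increase in $F$ is then controlled by the regret of (3).

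For larger $k/n$, rounding may lose too much. In that case $r<24\kappa^2/\delta$, and we use cores to shrink the set of edits.

**Theorem 5.6 (Few poisoned examples).** *Suppose $r<24\kappa^2/\delta$. A list with the guarantee of Theorem 5.5 can be built from $2^{O(\kappa)}\delta^{-O(1)}\log^2(nd)$ models in time $2^{(\kappa/\delta)^{O(1)}}\mathrm{poly}(n,d)$.*

**Computing the certificate.** CoreBag repeats the appropriate search $\lceil4\ln(2/\alpha)\rceil$ times for all targets. It estimates the value of every listed attack from one further batch of clean bags, using

$$F(w)=\mathbb E_{o\sim P^{\otimes k}}\Big[\hat f(o)\prod_{j=1}^k\big(1+u_w(o_j)\big)\Big]. \tag{4}$$

It returns the attack and target with the smallest estimate $\hat m$, together with $\mathrm{lb}^\star=\hat m-11\epsilon$.

## 6 Lower Bounds on the Cost of Certification

Call a certifier *sound* if it accepts with probability at most $1/3$ whenever $\mathrm{opt}\le1/2$. Call it *$\delta$-complete* if it accepts with probability at least $2/3$ whenever $\mathrm{opt}>1/2+\delta$. Both results below hold for binary label flipping, with any fixed rational $\rho\in(1/2,1)$.

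Randomized Gap-ETH [19, 20] rules out subexponential-time randomized algorithms for constant-gap 3-SAT with linearly many clauses. We use the following consequence of the standard linear-size reductions ([21]; see also the proof of Theorem 6.1 in [22]).

> **(MC)** There are constants $\Delta\ge1$ and $\zeta\in(0,1]$ such that no randomized $2^{o(V)}$-time algorithm estimates the maximum cut of a simple $V$-vertex graph of degree at most $\Delta$ to within $\zeta V$.

**Theorem 6.1 (Time).** *Assume randomized Gap-ETH. For some constant $\delta>0$, no sound $\delta$-complete certifier runs in time $2^{o(\kappa^2)}\mathrm{poly}(n,d)$. For $\kappa=1$ and variable $\delta$, none runs in time $2^{o(1/\delta)}\mathrm{poly}(n,d)$. This holds even when $r=n/100$, $k/n\le\delta/(24\kappa)$, and the learner is a randomized polynomial-time program whose code is given.*

The reduction is a form of birthday repetition [23, 20].

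**Theorem 6.2 (Models).** *There are $c,\kappa_0>0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $10\kappa^2\le r\le cn$. On a dataset of $n$ distinct inputs labeled $y^*$, every sound black-box certifier that accepts the constant learner $A\equiv y^*$ with probability at least $2/3$ needs at least $e^{c\kappa}/3$ trained models. The certifier may choose its training sets adaptively.*

## 7 Comparison to Class-Probability Certificates

**Theorem 7.1 (Limit of class probabilities).** *Consider two labels and $1/2\le p^*<1$, and let $h=(\sqrt\rho-\sqrt\gamma)^2$. If BagFlip certifies radius $r$, then*

$$r<\frac n{hk}\ln\frac1{1-p^*}.$$

*For label flipping on distinct inputs, the same bound applies to every certificate that is valid for all randomized learners and depends on the learner only through $p^*$.*

Thus, when $p^*$ is bounded away from $1$, BagFlip certifies only bounded $\kappa$. CoreBag then runs in polynomial time at BagFlip's radius and at every constant multiple of it.

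**Example 7.1 (An unbounded gain).** Take binary label flipping on distinct inputs. Let $k$ be odd, and let $A$ return the majority label of its bag. If a noisy label equals $y^*$ with probability $q$, the vote is $\psi(q)=\Pr[\mathrm{Bin}(k,q)>k/2]$, and

$$0\le\psi'(q)\le k\binom{k-1}{(k-1)/2}2^{-(k-1)}\le\sqrt k.$$

Changing one label moves $q$ by at most $1/n$. For large $n$ and $k=\Theta(\sqrt n)$, we can therefore choose the labels so that $p^*\in[0.8,0.9]$. Then $\mathrm{opt}\ge0.7$ for all $r\le n/(10\sqrt k)$, and CoreBag with $\delta=0.1$ certifies every such radius.

By Theorem 7.1, the certificates of [1, 4, 5] for this classifier stop at $O(n/k)$. CoreBag certifies $\Omega(\sqrt{\log n})$ times that radius in polynomial time, and $\Omega(\log n)$ times that radius with polynomially many models.

## 8 Conclusion, Limitations, and Future Work

CoreBag replaces BagFlip's worst-case bound by the true worst-case vote of the given learner, up to $\delta$. For small sampling fractions, its dependence on $\kappa$ is optimal in the sense of Section 6.

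There are three main limitations. First, the contribution is theoretical. We ran no experiments, and our constants require far more models than the thousand used in [1]. Second, the exponents grow polynomially with $\Lambda$ and the number of edits grows as $d^s$, so the method gives nothing useful for large $s$. Third, the optimal dependence of the time exponent on $\delta$ lies between $1/\delta$ and roughly $1/\delta^2$, and we have not determined it.

## Appendix A: Proofs for the Algorithm

**Proof of Lemma 5.1.** At each point, $1+u_w$ is a convex combination of $1$ and ratios $\nu_{\tilde z}/\nu_{z_i}$, so (1) gives the first claim. Each ratio has mean $1$ under $\nu_{z_i}$ and is at most $\Lambda$. Hence $\mathbb E_P\phi_e^2\le\Lambda/n$ and $\mathbb E_P|\phi_e|\le2/n$. Jensen's inequality, applied to the edits on a single example, gives $u_w^2\le\sum_ew_e\phi_e^2$. Therefore $\|w\|^2\le kr\Lambda/n\le\sigma^2$.

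Let $v'$ lie on the segment from $v$ to $v+a$, and put $\psi=u_a/(1+u_{v'})$. Under $P_{v'}$,

$$\mathbb E\psi=0,\qquad \mathbb E\psi^2\le\Lambda\|a\|^2/k,\qquad \mathbb E|\psi|\le2|a|_1/n.$$

Differentiating the product measure twice gives

$$D^2F(v')[a,a]=\mathbb E_{P_{v'}^{\otimes k}}\big[(f-\tfrac12)R\big],\qquad R=\sum_{j\ne j'}\psi(o_j)\psi(o_{j'}).$$

Subtracting $1/2$ is allowed because $\mathbb ER=0$. By independence, $\mathbb ER^2=2k(k-1)(\mathbb E\psi^2)^2$ and $\mathbb E|R|\le k^2(\mathbb E|\psi|)^2$. Since $|f-\frac12|\le\frac12$, the second derivative is bounded in absolute value by both $\Lambda\|a\|^2$ and $2k^2|a|_1^2/n^2$. Taylor's theorem finishes the proof. ∎

**Proof of Lemma 5.2.** A *move* takes two fractional coordinates and transfers weight between them until one reaches $0$ or $1$. Its direction is random, with probabilities chosen so that the change has mean zero.

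First apply moves to edits on the same example, until each example has at most one edit of positive weight. Then apply moves to any two fractional coordinates. If one fractional coordinate remains, round it to $0$ or $1$ without changing its mean. Every step stays in $W$, the last one because $r$ is an integer. Every step also reduces the number of fractional coordinates, so there are at most $|\mathcal E|$ steps.

The changes $a_1,a_2,\dots$ are martingale differences. Hence $\mathbb E\hat w=w$ and

$$\sum_l\mathbb E|a_l|_2^2=\mathbb E|\hat w|_2^2-|w|_2^2\le r.$$

Each $a_l$ has at most two nonzero entries, so $|a_l|_1^2\le2|a_l|_2^2$. Apply Lemma 5.1 to each step. The linear terms have mean zero, so $\mathbb EF(\hat w)-F(w)\le2rk^2/n^2\le2\kappa k/n$. ∎

**Proof of Lemma 5.3.** Given $c$, the sum in (2) has at most $k$ independent centered terms, so its second moment is at most $\|a\|^2$. Cauchy–Schwarz gives the first claim.

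Let $\theta=1/\Lambda\le1/2$, and let $Q$ be the law of a core. Define a second law $Q_v$ with independent slots. Each slot is blank with probability $\theta$ and equals $\omega$ with probability $(1-\theta+u_v(\omega))P(\omega)$. These numbers are nonnegative by Lemma 5.1, and they sum to one.

After completion, each slot of a core drawn from $Q_v$ has law $P_v$. Conditioned on $c_j=\bot$, which has probability $1/\Lambda$, slot $j$ has law $P$ and the other slots still have law $P_v$. Thus

$$\mathbb E_{Q_v}g_c(a)=\sum_{j=1}^k\mathbb E_{o_j\sim P,\ o_{-j}\sim P_v^{\otimes(k-1)}}\big[(f(o)-\tfrac12)u_a(o_j)\big]=DF(v)[a].$$

Let $B$ be the event in the lemma. Since $|g_c(a)|\le\Lambda\sigma$, the variable $g_c(a)-DF(v)[a]+\epsilon$ is at most $3\Lambda\sigma$. It is negative outside $B$ and has mean $\epsilon$ under $Q_v$. Therefore $Q_v(B)\ge\epsilon/(3\Lambda\sigma)$. Moreover,

$$\mathbb E_Q\Big(\frac{Q_v}{Q}\Big)^2=\Big(1+\frac{\mathbb E_Pu_v^2}{1-\theta}\Big)^k\le e^{2\sigma^2}.$$

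By Cauchy–Schwarz, $Q(B)\ge e^{-2\sigma^2}Q_v(B)^2\ge e^{-2\sigma^2}/(9T)$. ∎

**Proof of Lemma 5.4.** Fix an attack $w$. For one completion, let $S=\sum_{j:c_j=\bot}u_w(o_j)$ and $Y=(\hat f-\frac12)S$. We have $|u_w|\le\Lambda$, and $e^x\le1+x+x^2$ for $|x|\le1$. So $\mathbb Ee^{tS}\le e^{t^2\sigma^2}$ for $|t|\le1/\Lambda$.

Next use $|Y|\le|S|/2$ and the inequality $e^x\le1+x+2(\cosh x-1)$. For $|t|\le\min\{2/\Lambda,2/\sigma\}$,

$$\mathbb Ee^{tY}\le1+t\,\mathbb EY+2\big(e^{t^2\sigma^2/4}-1\big)\le1+t\,\mathbb EY+t^2\sigma^2\le e^{t\mathbb EY+t^2\sigma^2}.$$

Chernoff's method with $t=\pm\epsilon/(2\Lambda\sigma^2)$ now gives

$$\Pr\big[|\hat g_c(w)-g_c(w)|>\epsilon\big]\le2e^{-N\epsilon^2/(4\Lambda^2\sigma^2)}\le2e^{-N/(4T)}.$$

Take a union bound over the attacks. The estimate extends to their convex hull $W$ by linearity. ∎

**Proof of Theorem 5.5.** Let $w^*$ be an optimal attack. For a sequence of cores, define the hybrids

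$$v_t=\frac1T\sum_{\tau\le t}w_\tau+\frac{T-t}Tw^*\in W.$$

Then $v_0=w^*$, $v_T=\bar w$ and $v_t-v_{t-1}=(w_t-w^*)/T$.

*Choosing the sequence.* Suppose cores have been chosen from the first $t-1$ pools. Together with their completions and predictions, they determine $w_t$ and $v_{t-1}$, which are therefore independent of pool $t$. Choose the first core of pool $t$ whose function $g_t$ from (2) satisfies

$$g_t(w_t-w^*)\ge DF(v_{t-1})[w_t-w^*]-\epsilon. \tag{5}$$

By Lemma 5.3 and the choice of $M$, such a core exists except with probability $1/(4T)$. This choice does not look at the completions in pool $t$. So Lemma 5.4 gives, except with probability $1/(4T)$,

$$|\hat g_t(w)-g_t(w)|\le\epsilon\quad\text{for all }w\in W. \tag{6}$$

With probability at least $1/2$, some sequence therefore satisfies (5) and (6) in every round. The algorithm tries this sequence, and we fix it from now on.

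*Regret.* Let $\Phi_t(w)=\beta\|w\|^2+\sum_{\tau\le t}\hat g_\tau(w)$, and let $m_t$ be its minimum over $W$. Note that $m_0=0$. First-order optimality of $w_t$ gives $\Phi_{t-1}(w)\ge m_{t-1}+\beta\|w-w_t\|^2$ on $W$. By (6) and the first claim of Lemma 5.3,

$$\begin{aligned}\Phi_t(w)&\ge m_{t-1}+\beta\|w-w_t\|^2+g_t(w_t)-\tfrac\Lambda2\|w-w_t\|-\epsilon\\&\ge m_{t-1}+g_t(w_t)-\frac{\Lambda^2}{16\beta}-\epsilon.\end{aligned}$$

Minimize over $w$ and sum over $t$. Comparing with $m_T\le\Phi_T(w^*)\le\beta\sigma^2+\sum_tg_t(w^*)+T\epsilon$ gives

$$\frac1T\sum_tg_t(w_t-w^*)\le\frac{\beta\sigma^2}T+\frac{\Lambda^2}{16\beta}+2\epsilon\le\frac52\epsilon. \tag{7}$$

*Following the hybrids.* Since $\|w_t-w^*\|\le2\sigma$, Lemma 5.1, (5) and (7) yield

$$F(\bar w)-F(w^*)\le\frac1T\sum_tDF(v_{t-1})[w_t-w^*]+\frac{2\Lambda\sigma^2}T\le\frac72\epsilon+\epsilon^2\le4\epsilon.$$

*Rounding.* The hypothesis gives $2\kappa k/n\le\epsilon$, so the rounded attack satisfies $\mathbb EF(\hat w)\le\mathrm{opt}+5\epsilon$. Also $F(\hat w)\ge\mathrm{opt}$ always. By Markov's inequality, $F(\hat w)\le\mathrm{opt}+10\epsilon$ with probability at least $1/2$. ∎

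**Proof of Theorem 5.6.** Put $\epsilon'=\epsilon/(2r)$ and $T'=\lceil\Lambda^2\sigma^2/\epsilon'^2\rceil$. Draw one pool of $M'=\lceil9T'e^{2\sigma^2}\ln(4H)\rceil$ cores, each with $N'=\lceil4T'\ln(8HM')\rceil$ completions. The total $M'N'$ meets the stated bound.

Let $w^*$ be optimal. For each attack $w$, the mean value theorem gives $v\in W$ with $F(w)-F(w^*)=DF(v)[w-w^*]$. Apply Lemmas 5.3 and 5.4 with $\epsilon'$ and take union bounds. With probability at least $1/2$, all estimates $\hat g_c$ are $\epsilon'$-accurate on $W$, and every attack $w$ satisfies

$$F(w)-F(w^*)\le\max_{c\text{ in the pool}}g_c(w-w^*)+\epsilon'. \tag{8}$$

Assume this event.

*The list.* Let $\mathbf 1_e\in W$ be the attack consisting of the edit $e$ alone. The *signature* of $e$ is the vector $(g_c(\mathbf 1_e))_c$, and we compare signatures in the maximum norm. Greedily choose a maximal set of centers whose estimated signatures are more than $4\epsilon'$ apart. Assign each edit to a center within estimated distance $4\epsilon'$. True signatures in one cluster then differ by at most $10\epsilon'$. In each cluster, keep edits on distinct examples until $r$ are kept or no more can be added. List all attacks made of kept edits.

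*Correctness.* Replace the edits of $w^*$ one at a time by kept edits of the same cluster. If the cluster kept $r$ edits, one of them avoids the examples used by the other edits of the current attack. Otherwise it kept an edit on the same example as the one being replaced. So we reach a listed attack $w$, and (8) gives $F(w)-F(w^*)\le(10r+1)\epsilon'\le10\epsilon$.

*Size.* We use the perceptron covering argument of [24]. After quotienting by the null space of $\|\cdot\|$, each $g_c$ is an inner product with a vector of norm at most $G=\Lambda/2$. Fix $e$ and start from $a=0$. While some pool core and sign satisfy $\pm g_c(\mathbf 1_e-a)>\epsilon'$, add $\pm\epsilon'/G^2$ times that core's vector to $a$. Each step lowers $\|\mathbf 1_e-a\|^2$ by at least $\epsilon'^2/G^2$, so there are at most $T'$ steps.

Every true signature is therefore within $\epsilon'$ of one of at most $(2M'+1)^{T'}$ vectors. The true signatures of the centers are more than $2\epsilon'$ apart, so there are at most that many centers. (If there are more, the assumed event has failed, and we list only the empty attack.) The list thus has at most $(r(2M'+1)^{T'}+1)^r$ entries. Here $rT'=(\kappa/\delta)^{O(1)}$ and $M'\le2^{O(\kappa)}\delta^{-O(1)}\ln(nd)$. Since $(\ln x)^j\le j!\,x$ for $x\ge1$, the list has size at most $2^{(\kappa/\delta)^{O(1)}}nd$. ∎

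**Proof of Theorem 4.1.** If $k/n>\delta/(24\kappa)$, then $r\le\kappa n/k<24\kappa^2/\delta$. So one of Theorems 5.5 and 5.6 always applies. After the repetitions, some listed attack and target have value at most $\mathrm{opt}+10\epsilon$, except with probability $\alpha/2$.

The variable in (4) has second moment at most $(1+\mathbb E_Pu_w^2)^k\le e^{\sigma^2}$. By Chebyshev's inequality, the mean of $\lceil4e^{\sigma^2}/\epsilon^2\rceil$ samples is $\epsilon$-accurate with probability at least $3/4$. The median of $O(r\log(nd)+\log(1/\alpha))$ such means is $\epsilon$-accurate for all attacks and targets at once, except with probability $\alpha/2$.

On these two events, $\hat m\le\mathrm{opt}+11\epsilon$, which is soundness. The returned attack has value at most $\hat m+\epsilon=\mathrm{lb}^\star+\delta$, which is completeness.

It remains to bound the cost of the search in Section 5.3. One repetition trains $TMN\le2^{O(\kappa)}\delta^{-O(1)}r\log(nd)$ models, shared by all targets. The entries $\mathbb E_P\phi_e\phi_{e'}$ are rational and computable in polynomial time, because the noise is independent across coordinates. So (3) is a rational convex quadratic program, which is solvable exactly in polynomial time [25]. Finally, $T=O(\kappa/\delta^2)$ and $\ln M=O(\kappa+\log(1/\delta))$, so $M^T$ has the stated size. ∎

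## Appendix B: Proofs of the Lower Bounds and the Comparison

**Proof of Theorem 6.1.** Take a graph as in (MC), with $m$ edges and maximum cut $C$. Add isolated vertices until there are $V'=100V$ vertices. For each vertex, create $V^2$ examples whose input is the name of the vertex and whose label is $y^*=+1$. Set $r=V^3=n/100$ and $b=\rho-\gamma$. We will choose $k$ and $\delta$ so that

$$k\ge2,\qquad k^2\le\frac{b^2\zeta V}{2\Delta^2},\qquad\delta\le\frac{b^2\zeta k^2}{10^5V}. \tag{9}$$

The learner looks for pairs of slots that hold adjacent vertices. If there is exactly one such pair and its two labels differ, it outputs $-1$. Otherwise it outputs $y^*$.

An attack gives each vertex $i$ a mean label $\xi_i\in[-1,1]$, and every sign pattern on the original vertices is reachable. Slots 1 and 2 hold adjacent vertices with different noisy labels with probability $2Z(\xi)/V'^2$, where

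$$Z(\xi)=\sum_{\text{edges }\{i,j\}}\frac{1-b^2\xi_i\xi_j}2.$$

By multilinearity, the maximum of $Z$ is $Z^*=m(1-b^2)/2+b^2C\le\Delta V$. Given slots 1 and 2, any other pair is adjacent with probability at most $\Delta/V'$. Summing over the choice of the unique pair and maximizing over attacks gives

$$\Big(1-\frac{k^2\Delta}{V'}\Big)Z^*\le\frac{V'^2}{k(k-1)}(1-\mathrm{opt})\le Z^*. \tag{10}$$

In particular, $\mathrm{opt}\ge1/2$ by (9).

We now use the certifier to estimate $\mathrm{opt}$. Let $\tau$ range over a grid in $[1/2,1]$ of mesh at most $\delta$ that includes both endpoints. Let $A_\tau$ run $A$ with probability $1/(2\tau)$ and output $-1$ otherwise. Its optimum is $\mathrm{opt}/(2\tau)$. After amplification, the certifier rejects $A_\tau$ whenever $\mathrm{opt}\le\tau$ and accepts it whenever $\mathrm{opt}>\tau+2\delta$. The smallest rejected $\tau$ is thus within $2\delta$ of $\mathrm{opt}$.

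By (10) and (9), this determines $Z^*$ to within

$$k^2\Delta^2+\frac{4\cdot10^4\,\delta V^2}{k^2}\le b^2\zeta V,$$

and hence determines $C$ to within $\zeta V$.

For the first claim, take the largest $k$ allowed by (9). Then $\delta$ can be a constant, and $\kappa^2=\Theta(V)$. For the second, take $k=2$, so that $\kappa=1$ and we may take $1/\delta=\Theta(V)$. In both cases $k/n\le\delta/(24\kappa)$ for large $V$, and the supposed certifier contradicts (MC). ∎

**Proof of Theorem 6.2.** Let $a=(1/2-\gamma)/2$, so that $\gamma+a<1/2<\rho$, and take $c\le a/2$. Let $y'$ be the other label. For a training set, let $J$ be the set of indices $i$ such that $(\mathbf x_i,y')$ occurs in it. For $S\subseteq\{1,\dots,n\}$ of size $r$, let $A_S$ output $y'$ exactly when

$$|J|\le(\gamma+a)k\quad\text{and}\quad|J\cap S|\ge\kappa/2.$$

Consider the attack that flips the labels in $S$. The number of slots labeled $y'$ is binomial with mean at most $(\gamma+a/2)k$. The number of those with an index in $S$ is binomial with mean $\rho\kappa$. Some index of $S$ is drawn twice with probability at most $\kappa^2/(2r)\le1/20$. Since $k\ge\kappa\ge\kappa_0$, Chebyshev's inequality shows that $A_S$ outputs $y'$ with probability above $1/2$ once $\kappa_0$ is large. So a sound certifier accepts $A_S$ with probability at most $1/3$.

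Now draw $S$ uniformly. For a fixed training set with $|J|\le(\gamma+a)k$, the variable $|J\cap S|$ is hypergeometric with mean at most $(\gamma+a)\kappa$. Chernoff bounds hold for sampling without replacement [26]. Hence, for small enough $c$, $A_S$ outputs $y'$ on any fixed training set with probability at most $e^{-c\kappa}$.

Run the certifier with the same coins on $A_S$ and on the constant learner. If it trains at most $N$ models, the two runs differ with probability at most $Ne^{-c\kappa}$. Their acceptance probabilities differ by at least $1/3$, so $N\ge e^{c\kappa}/3$. ∎

**Proof of Theorem 7.1.** Change one coordinate in each of $r$ examples and leave the test input alone. Let $\mu$ and $\tilde\mu$ be the clean and poisoned laws of the bag, including its indices. For a changed coordinate, the Bhattacharyya coefficient of the two noise laws is $2\sqrt{\rho\gamma}+(K-1)\gamma=1-h$. Therefore

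$$B\triangleq\sum_o\sqrt{\mu(o)\tilde\mu(o)}=(1-hr/n)^k\le e^{-hkr/n}.$$

The event $E=\{\tilde\mu\le\mu\}$ satisfies $\mu(E)\ge1-B$ and $\tilde\mu(E)\le B$.

If the claimed bound on $r$ fails, then $B\le1-p^*$. Consider the rule that outputs $y^*$ with probability $p^*/\mu(E)$ on $E$ and never elsewhere. Its clean vote is $p^*$, and its poisoned vote is at most $B\le1/2$. BagFlip's bound is a minimum over all rules with clean vote $p^*$, so $\mathrm{lb}\le1/2$.

Under label flipping with distinct inputs, a bag reveals its indices. The rule is then itself a randomized learner, so no valid certificate based on $p^*$ can certify radius $r$. ∎
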